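\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\linf}[1]{\|#1\|_\infty}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}

\begin{document}
\title{The Critical Step Size of One-pass Stochastic Gradient Descent\\ in Two-layer ReLU Networks Is Half of Its Kernel Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
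We determine how large the step size can be in the neural tangent kernel (NTK) theory of one-pass stochastic gradient descent (SGD) for two-layer ReLU networks, in the streaming model of Xu and Zhu. For inputs uniform on the sphere, the infinitely wide network is stable exactly for constant step sizes $\eta<4$. We show that in every dimension above an absolute constant, the threshold for a finite network is $2$, however wide the network is. For $\eta>2$ and Gaussian label noise, the expected prediction error grows exponentially; for $\eta\le2$ this cannot happen under any input distribution. When the labels are only assumed to have finite variance, the width needed for the NTK error bound to last $T$ iterations jumps from polynomial in $T$ for $\eta\le2$ to $e^{\Theta(T)}$ for $2<\eta<4$. The proof constructs a global Lyapunov function for a network of two neurons, and shows that four samples can turn a network of any width into such a pair.
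\end{abstract}

\section{Introduction}

Much of the theory of wide neural networks compares training with a linear recursion driven by the neural tangent kernel (NTK) \cite{jacot}. For full-batch gradient descent on a fixed sample, the comparison holds for all time at step sizes up to essentially the stability limit of the linear recursion \cite{lee}. Finite networks often survive still larger steps \cite{catapult}. It is therefore natural to regard the NTK stability limit as a safe step size.

Xu and Zhu \cite{xz} carried the NTK analysis over to streaming data. They consider a two-layer ReLU network of width $m$, trained by one-pass SGD, with an arbitrary input distribution and labels of finite variance. They bound its expected prediction error over $T$ iterations by the spectrum of the NTK. Their step sizes do not shrink with $m$, but must satisfy $\eta_t\le\theta/(t+1)$ with $\theta<1/4$. Their width requirement contains the factor $(T+1)^{18\theta}$, which is exponential in $\sum_{t<T}\theta/(t+1)$. The limiting kernel recursion asks for much less: on the sphere it is stable for every constant step size $\eta<4$.

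We ask how much of this range a theorem for finite networks can cover at polynomial width. The answer is exactly half.
\begin{itemize}
\item Let the inputs be uniform on $\Sph$, with $d$ above an absolute constant, and let the label noise have a positive density. For every $\eta>2$ and every width, a network with nearly balanced outer weights diverges exponentially with positive probability (Theorem~\ref{thm:main}). For $\eta\le2$, exponential divergence is impossible (Theorem~\ref{thm:upper}). Thus the limits $m\to\infty$ and $T\to\infty$ of the expected error do not commute when $2<\eta<4$.

\item Under the moment assumptions of \cite{xz}, a spectral bound on the expected error holds up to time $T$ at polynomial width if $\eta\le2$. If $2<\eta<4$, width $e^{\Theta(T)}$ is necessary and sufficient (Corollary~\ref{cor:width}). So the exponential dependence on the sum of the step sizes can be removed up to $\eta=2$ and no further.

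\item The instability is not visible in the trace of the tangent kernel, which for uniform inputs stays equal to $1/2$ throughout training. Our proof follows the nonlinear dynamics far from initialization and over an infinite horizon. Its core is that, for two neurons $u,v$ with opposite outer weights, a corrected version of $|u||v|+\ip uv$ has a reciprocal that is a supermartingale.
\end{itemize}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\fn{\cdot}$ for the Frobenius norm, $\nm{\cdot}$ for the norm of $L^2(\mu)$, and $\linf{\cdot}$ for the supremum norm on $\Sph$. Positive constants $c,C$ may change from line to line. A constant is \emph{absolute} if it depends on no parameter of the problem.

\section{Related Work}

\paragraph{Width requirements with streaming data.}
The analysis of \cite{xz} is extended to deep networks in \cite{xz2}. For smooth activations, SGD is compared with its kernel limit in \cite{nitanda,cao,zhou}. In particular, \cite{cao} reduces the width from exponential to polynomial in $T$, assuming bounded labels and small decaying steps. These results give sufficient conditions. A tight condition for gradient flow on smooth models is found in \cite{boix}, which leaves both ReLU activations and large steps open. In contrast, we locate the step size at which polynomial width stops being enough.

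\paragraph{Linear stability.}
Mean-square stability thresholds of SGD are well understood for linear models and for the linearization at a minimum \cite{wu,velikanov,mm,valeyre}. The value $4$ in Proposition~\ref{prop:kernel} is a computation of this kind, and we do not claim it as new. Instability of a minimum only shows that SGD leaves it. It does not decide whether the network then diverges or settles elsewhere.

\paragraph{Large steps beyond linearization.}
In the catapult mechanism, a network started above the NTK threshold lowers its curvature and then converges \cite{catapult}. The probability of the accompanying spikes under SGD is studied in \cite{gess}. With the cross-entropy loss and a margin condition, SGD can converge at every step size \cite{emm}. Our result points the other way: the network diverges below the NTK threshold. That rare events can make moments diverge is known for Euler schemes with superlinear coefficients \cite{hjk}, and for SGD on non-quadratic losses with an unstable batch \cite{ms}. Here the update grows only linearly in the weights, and near initialization a wide network is stable on every input. We know of no earlier determination of the global divergence threshold for these networks.

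\paragraph{Techniques.}
Identical neurons stay identical under SGD, so narrow networks sit inside wide ones; see \cite{fukumizu,chen}. Tracking online learning through the Gram matrix of the weights is the method of \cite{saad}, applied to ReLU networks in \cite{straat}, and the integrals involved are those of the arc-cosine kernels \cite{cho}. That method describes finite rescaled times as $d\to\infty$, whereas we need a drift inequality for all time at fixed $d$. Our upper bounds combine the classical energy inequality for least mean squares \cite{clw,hsk} with the uniform concentration of the NTK from \cite{xz}.

\section{Main Result}

\subsection{Problem Setup}

We use the model of \cite{xz}. The samples $(X_t,y_t)$, $t\ge0$, are independent copies of $(X,y)$. Here $X$ has law $\mu$ on $\Sph$ and $y=f^*(X)+e$, where $f^*\in L^2(\mu)$ and the noise $e$ is independent of $X$, centered, and of variance $\tau^2<\infty$. The network is
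\[
f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\ip{W_j}{x}),\qquad \sigma(z)=\max\{z,0\},
\]
with fixed outer weights $a_j\in\{\pm1\}$. One-pass SGD on the quadratic loss with constant step size $\eta>0$ is
\begin{equation}\label{eq:sgd}
W_j(t+1)=W_j(t)+\frac{\eta a_jr_t}{\sqrt m}\ind{\ip{W_j(t)}{X_t}\ge0}X_t,\qquad r_t=y_t-f(X_t;W(t)).
\end{equation}
The prediction error is $\Delta_t=f^*-f(\cdot\,;W(t))$, and $\sigma_0^2=\nm{\Delta_0}^2+\tau^2$.

By \emph{random initialization} we mean either scheme of \cite{xz}. In the standard scheme, the $W_j(0)\sim N(0,I_d)$ and the uniform signs $a_j$ are all independent. In the symmetric scheme, $m/2$ neurons are drawn in this way and each is duplicated with the opposite sign. We write $\Prob_0$ and $\E_0$ for probability and expectation given $W(0)$ and $a$.

The NTK is $\Phi(x,x')=\ip x{x'}\,\Prob_{w\sim N(0,I_d)}[\ip wx\ge0,\ip w{x'}\ge0]$, and $\mathsf\Phi$ is its integral operator on $L^2(\mu)$. The infinite-width counterpart of $\Delta_t$ is
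\[
\bar\Delta_{t+1}=\bar\Delta_t-\eta\big(\bar\Delta_t(X_t)+e_t\big)\Phi(\cdot,X_t),\qquad\bar\Delta_0=\Delta_0 .
\]
Its critical step size is $4$.

\begin{proposition}\label{prop:kernel}
Let $\mu$ be uniform and $d\ge4$. If $\eta<4$, then for all $t$,
\[
\E_0\nm{\bar\Delta_t}^2\le\nm{(\mathsf I-\eta\mathsf\Phi)^t\Delta_0}^2+\frac{\eta}{4-\eta}\,\sigma_0^2 .
\]
If $\eta\ge4$ and $\tau>0$, then $\E_0\nm{\bar\Delta_t}^2\to\infty$.
\end{proposition}

The constant-step analogue of \cite[Theorem 1]{xz} is therefore the bound
\begin{equation}\label{eq:goal}
\E_0\nm{\Delta_t}\le\nm{(\mathsf I-\eta\mathsf\Phi)^t\Delta_0}+\sigma_0\sqrt{\frac\eta{4-\eta}}+\varepsilon\qquad\text{for all }t\le T.
\end{equation}

\subsection{Main Theorem}

Let $x_\circ=(1,0,\dots,0)$. The following quantity measures how likely a sample is to have its input near a pole and its label near a prescribed value:
\[
q(\varrho,M)=\min_{x\in\{\pm x_\circ\}}\ \inf_{|b|\le M}\ \Prob\big[\,|X-x|\le\varrho,\ |y-b|\le1\,\big].
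\]
If $\mu$ is uniform and the noise has a positive continuous density, then $q>0$ for every target.

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, let $\mu$ be uniform on $\Sph$, and let $\eta>2$. There are $\alpha,c>0$ depending only on $(d,\eta)$, and $K\ge2$ depending also on $\E y^2$, such that for every width $m$, all outer weights with $|\sum_ja_j|\le\alpha m$, and every $W(0)$ with no zero in its first column,
\begin{equation}\label{eq:main}
\Prob_0\Big[\nm{\Delta_t}\ge e^{ct}\ \text{ for all }t\ge4\Big]\ \ge\ \frac12\,q\Big(\frac{\varrho_0}K,\ 6KB_0\sqrt m\Big)^4 .
\end{equation}
Here $\varrho_0=\min_j|\ip{W_j(0)}{x_\circ}|/|W_j(0)|$ and $B_0=1+\max_j|W_j(0)|$.
\end{theorem}

The growth rate $c$ does not depend on $m$, and $d_0$ does not depend on $\eta$. The next theorem shows that the threshold $2$ is exact and supplies the matching upper bounds on the width. It is proved in Appendix~\ref{app}, together with Proposition~\ref{prop:kernel}.

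\begin{theorem}\label{thm:upper}
Let $\mu$ and $d$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\eta\le2$, then for every width and initialization, $\E_0\nm{\Delta_t}\le\nm{f^*}+\fn{W(0)}+2t\,\E|y|$. If $\eta<2$, then also
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E_0\nm{\Delta_t}^2\le\frac{4\,\E y^2}{(2-\eta)^2}.
\]
\item[(b)] Let $\eta<4$ and $\varepsilon,\delta\in(0,1)$. There is $C$ depending only on $\eta,\delta,\E y^2$ such that, if
\[
m\ge C\,d\,\varepsilon^{-3}\times\begin{cases}T^8,&\eta\le2,\\ 26^T,&2<\eta<4,\end{cases}
\]
then with probability at least $1-\delta$ over the random initialization, $\E_0\nm{\Delta_t-\bar\Delta_t}\le\varepsilon$ for all $t\le T$.
\end{enumerate}
\end{theorem}

Fix $\varepsilon,\delta\in(0,1)$. Let $m^*(T)$ be the least number such that, for every even $m\ge m^*(T)$, the bound \eqref{eq:goal} holds with probability at least $1-\delta$ over the random initialization.

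\begin{corollary}\label{cor:width}
Let $\mu$ be uniform and $d\ge d_0$. All constants below are independent of $m$, $t$ and $T$.
\begin{enumerate}
\item[(a)] Let $f^*$ be bounded, let the noise be Gaussian with $\tau>0$, and let $\eta>2$. With probability $1-O(1/m)$ over the random initialization, $\E_0\nm{\Delta_t}\ge\exp(ct-Cm\log m)$ for all $t\ge4$.
\item[(b)] Let $f^*\in L^2(\mu)$ be arbitrary, let the noise be a nonzero multiple of a Student variable with $\nu>2$ degrees of freedom, and let $\eta>2$. With probability $1-O(1/m)$, $\E_0\nm{\Delta_t}\ge m^{-C}e^{ct}$ for all $t\ge4$.
\item[(c)] For the data in (b),
\[
m^*(T)=O(T^8)\quad\text{if }\eta\le2,\qquad\qquad m^*(T)=e^{\Theta(T)}\quad\text{if }2<\eta<4 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
With probability $1-O(1/m)$ we have $|\sum_ja_j|\le\alpha m$, $B_0\le C\sqrt{\log m}$ and $\min_j|\ip{W_j(0)}{x_\circ}|\ge m^{-2}$. A cap of radius $\varrho\le1/2$ has measure at least $c\varrho^{d-1}$. In (a), this gives $q(\varrho,M)\ge c\varrho^{d-1}e^{-CM^2}$ for $M\ge2$. In (b), Markov's inequality shows that $|f^*|\le C\varrho^{-(d-1)/2}$ on at least half of the cap, so
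\begin{equation}\label{eq:poly}
q(\varrho,M)\ge(\varrho/M)^C\qquad\text{for }\varrho\le1/2,\ M\ge2 .
\end{equation}
Both claims now follow from \eqref{eq:main}.

The upper bounds in (c) follow from Proposition~\ref{prop:kernel} and Theorem~\ref{thm:upper}(b). For the lower bound, take the largest even $m\le e^{cT/(2C)}$ in (b). Then $\E_0\nm{\Delta_T}\ge e^{cT/2}$ with probability tending to one. The right side of \eqref{eq:goal} stays bounded in probability, because $\E\sigma_0^2\le\E y^2+1$.
\end{proof}

\begin{remark}
The exponential factor in \cite{xz} comes from its Lemma~6, which allows the error to grow by a factor $1+2\eta_t$ per step. Corollary~\ref{cor:width} shows that exponential growth does occur once $\eta>2$. By part (a), early stopping is then unavoidable even with Gaussian noise: \eqref{eq:goal} fails after $O(m\log m)$ iterations.
\end{remark}

\begin{remark}
The exponential lower bound uses only \eqref{eq:poly}. Since $\nu$ is arbitrary, no finite number of moments of the noise prevents it. It also holds without noise. Let $f^*(x)$ be the Student quantile function evaluated at $\vartheta(x)/2\pi$, where $\vartheta(x)\in[0,2\pi)$ is the argument of $(x_2,x_3)$. Then $f^*\in L^2(\mu)$, and $f^*(X)$ is a Student variable independent of $\ip X{x_\circ}$. Hence \eqref{eq:poly} holds with $\tau=0$.
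\end{remark}

\begin{remark}\label{rmk:typical}
The event we construct is rare when $m$ is large. This suffices for the expected error, which is the quantity bounded in \cite{xz}. In higher dimension, divergence can be made typical. Take the symmetric initialization, $f^*=0$, Student noise and $2<\eta<4$. Let $\mu$ be the equal mixture of the uniform laws on the unit spheres of $n$ disjoint coordinate blocks of dimension $d_0$. A sample reads and changes only its own block of columns of $W$. So the blocks, observed at their own update times, are independent copies of the process in dimension $d_0$. For large $m$, each diverges exponentially with probability at least $m^{-C}$. With $n=\lceil m^{C+1}\rceil$, the law of large numbers gives
\[
\Prob\Big[\liminf_{t\to\infty}t^{-1}\log\nm{\Delta_t}>0\Big]\ge1-e^{-m}.
\]
The kernel recursion splits in the same way, since $\Phi$ vanishes on orthogonal pairs. It satisfies $\E\nm{\bar\Delta_t}^2\le\eta\tau^2/(4-\eta)$ for all $t$.
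\end{remark}

The two thresholds have a simple origin. The squared norm of $\nabla_Wf(x;W)$ is the fraction of neurons active at $x$. Near initialization this fraction is close to $1/2$ for every $x$, and a step is stable if $\eta<4$. If the neurons are nearly parallel, the fraction is $1$ on almost a hemisphere, and a step there is unstable if $\eta>2$. This instability pushes neurons of opposite signs apart, which lowers the active fraction and might be expected to restore stability. We show that it does not: the weights keep growing at an exponential rate.

\section{Proof of Theorem \ref{thm:main}}

Throughout this section $\mu$ is uniform and $\eta>2$. We use the standard bound $\Prob[|\ip wX|\le t|w|]\le t\sqrt d$ for $w\ne0$.

\subsection{Proof Overview}

Let $m_\pm$ be the number of neurons with $a_j=\pm1$, and set
\begin{equation}\label{eq:uv}
u=\frac1{\sqrt m}\sum_{j:a_j=1}W_j,\qquad v=\frac1{\sqrt m}\sum_{j:a_j=-1}W_j,\qquad h_\pm=\frac{\eta\,m_\pm}m .
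\end{equation}
Suppose for a moment that neurons of the same sign are identical and that all labels vanish. Then \eqref{eq:sgd} becomes the \emph{two-neuron chain}
\begin{equation}\label{eq:chain}
u'=u-h_+D\,\ind{A\ge0}X,\qquad v'=v+h_-D\,\ind{B\ge0}X,
\end{equation}
where $A=\ip uX$, $B=\ip vX$ and $D=\sigma(A)-\sigma(B)$. A prime always denotes the value after one step. We measure the size of a state by
\[
\ell(u,v)=\min\big\{|u-v|,\ \operatorname{dist}(0,[u,v])\big\},
\]
where $[u,v]$ is the segment joining $u$ and $v$. Note that $\ell\le\min\{|u|,|v|\}$, and that $\ell$ is $1$-Lipschitz in each argument.

\begin{proposition}\label{prop:two}
There is an absolute constant $d_0$ such that for $d\ge d_0$ and $\eta>2$ the following holds, with constants $\alpha\in(0,1/5]$, $\rho<1$ and $C$ depending only on $(d,\eta)$. If $h_++h_-=\eta$ and $|h_+-h_-|\le\alpha\eta$, then from every state with $\ell_0>0$, the chain \eqref{eq:chain} satisfies
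\[
\E\,\ell_t^{-2}\le C\rho^t\,\ell_0^{-2}\qquad\text{for all }t\ge0 .
\]
\end{proposition}

We take $d_0$ and $\alpha$ in Theorem~\ref{thm:main} from this proposition. To pass to a wide network, say that $W$ has \emph{spread at most $\Sigma$} if
\[
\Big|\frac{m_+}{\sqrt m}W_j-u\Big|\le\Sigma\ \text{ when }a_j=1,\qquad\Big|\frac{m_-}{\sqrt m}W_j-v\Big|\le\Sigma\ \text{ when }a_j=-1 .
\]
Call $W$ \emph{$Z$-bundled} if, for some $\Sigma\ge1$, it has spread at most $\Sigma$ and $\ell(u,v)\ge Z\Sigma$. The next two lemmas hold under the hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:persist}
There are $c>0$ depending only on $(d,\eta)$, and $Z_*$ depending also on $\E y^2$, such that the following holds. Given any $Z_*$-bundled value of $W(4)$, with conditional probability at least $1/2$ we have $\nm{\Delta_t}\ge e^{ct}$ for all $t\ge4$.
\end{lemma}

\begin{lemma}\label{lem:steer}
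For every $Z$ there is $K\ge2$, depending only on $Z$ and $\eta$, such that
\[
\Prob_0[W(4)\text{ is $Z$-bundled}]\ge q(\varrho_0/K,6KB_0\sqrt m)^4 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma~\ref{lem:steer} with $Z=Z_*$. Then use the Markov property at time $4$ and Lemma~\ref{lem:persist}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}

Fix a state with $\ell>0$ and a plane containing $u$ and $v$. Let $\gamma\in[0,\pi)$ be the angle between $u$ and $v$. The projection of $X$ onto the plane has a length $R$ and an independent, uniformly distributed direction. Since $R^2\sim\mathrm{Beta}(1,\frac{d-2}2)$, for $d\ge6$ we have
\begin{equation}\label{eq:R}
\E R^2=\frac2d,\qquad\E\frac1{1-R^2}=1+\frac2{d-4},\qquad\E R^4\le\E\frac{R^4}{1-R^2}=\frac8{d(d-4)} .
\end{equation}
Define
\begin{gather*}
s=u+v,\qquad z=u-v,\qquad\omega=|z|/|s|,\qquad N=|u|^2+|v|^2,\qquad Y=(|u|-|v|)^2,\\
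P=|u||v|+\ip uv=\tfrac12(|s|^2-Y),\qquad H=\operatorname{dist}(0,[u,v])^2 .
\end{gather*}
Both $P$ and $H$ are minima of $|\xi_1u+\xi_2v|^2$ over a set $\Xi$ of nonnegative pairs $\xi$. The constraint is $\xi_1\xi_2=1/2$ for $P$ and $\xi_1+\xi_2=1$ for $H$. Both vanish exactly when $0\in[u,v]$. Testing the point $(|v|u+|u|v)/(|u|+|v|)$ gives
\begin{equation}\label{eq:HP}
H\le\frac{2|u|^2|v|^2(1+\cos\gamma)}{(|u|+|v|)^2}\le\frac P2 .
\end{equation}
A step changes a linear combination $w$ of $u$ and $v$ only along $X$, so $|w'|^2\ge|w|^2-\ip wX^2\ge(1-R^2)|w|^2$. Hence
\begin{equation}\label{eq:crude}
Q'\ge(1-R^2)\,Q\qquad\text{for each }Q\in\{|z|^2,H,P,N\}.
\end{equation}
In particular $\ell'>0$ almost surely.

Our Lyapunov function has the form
\begin{equation}\label{eq:Psi}
\Psi=\frac{\kappa_1}{|z|^2}+\frac{\kappa_2}H+\frac1\Pi,
\end{equation}
where $\Pi$, defined below, lies between $P$ and $N$. The first term keeps $u$ and $v$ apart. The second keeps the segment $[u,v]$ away from the origin. The third produces the growth. We treat them in turn.

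\paragraph{\emph{First term:}}
This is the linear instability of two aligned neurons.

\begin{lemma}\label{lem:z}
There are $\omega_1\in(0,1/2]$ and $c_1>0$, depending only on $(d,\eta)$, such that $\E[|z|^2/|z'|^2]\le1-c_1$ whenever $\omega\le\omega_1$ and $h_++h_-=\eta$.
\end{lemma}

\begin{proof}
If $A,B<0$, then $z'=z$. If $A,B\ge0$, then $z'=z-\eta\ip zXX$, so
\begin{equation}\label{eq:pump}
|z'|^2=|z|^2+\eta(\eta-2)\ip zX^2 .
\end{equation}
The remaining event has probability $\gamma/\pi$ and is independent of $R$; on it we use \eqref{eq:crude}. If $\gamma\le\pi/4$, the directions with $A,B\ge0$ form an arc of length at least $3\pi/4$. On a part of this arc of length at least $\pi/4$, we have $\ip zX^2\ge R^2|z|^2/2$. Therefore
\[
\E\frac{|z|^2}{|z'|^2}\le1-\frac18\,\E\frac{\eta(\eta-2)R^2}{2+\eta(\eta-2)R^2}+\frac\gamma\pi\cdot\frac2{d-4}.
\]
The claim follows because $\gamma\to0$ as $\omega\to0$.
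\end{proof}

\paragraph{\emph{Second term:}}
When the segment passes close to the origin, a step tends to move it away. We need this for both $H$ and $P$.

\begin{lemma}\label{lem:deg}
There are absolute constants $\iota>0$ and $d_1$ with the following property. Let $d\ge d_1$, $h_\pm\ge1$ and $h_+/h_-\in[1/2,2]$. If $P\le\iota N$, then $\E[Q/Q']\le1-1/d$ for both $Q=H$ and $Q=P$.
\end{lemma}

\begin{proof}
By symmetry assume $|v|\le|u|$. For either choice of $Q$ and every $\xi\in\Xi$,
\begin{equation}\label{eq:xi}
Q\le2(1+\cos\gamma)(\xi_1|u|+\xi_2|v|)^2,\qquad Q\le(\xi_1+\xi_2)^2|u||v| .
\end{equation}
For $P$, both follow from the AM--GM inequality. For $H$, they follow from \eqref{eq:HP} and $H\le|v|^2$.

Write $w=\xi_1u+\xi_2v$ and $w'=w+\zeta X$. Call $\xi$ \emph{low} if $|w|^2\le2Q$. A low $\xi$ satisfies
\begin{equation}\label{eq:low}
\xi_1|u|\le\xi_2|v|+\sqrt{2Q}.
\end{equation}
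We will find an arc of directions, of probability at least some absolute $p>0$, on which
\begin{equation}\label{eq:kick}
|\zeta|\ge JR\sqrt Q\quad\text{for every low }\xi,\qquad\text{where }J=4/p .
\end{equation}

\emph{Case 1: $1+\cos\gamma\le\iota_1$, for a small absolute $\iota_1$.} Take the directions within angle $\pi/3$ of $v$, so that $p=1/3$. On this arc $A<0$ and $B\ge R|v|/2$. Hence $|\zeta|=\xi_2h_-B\ge R\xi_2|v|/2$. By \eqref{eq:xi} and \eqref{eq:low},
\[
2\xi_2|v|\ge\big((2\iota_1)^{-1/2}-\sqrt2\big)\sqrt Q .
\]
We fix $\iota_1$ small enough that \eqref{eq:kick} follows.

\emph{Case 2: $1+\cos\gamma>\iota_1$.} Then $|v|/|u|\le\iota_2:=2\iota/\iota_1$. Take the middle third of the arc $\{A,B\ge0\}$, whose length $\pi-\gamma$ is now bounded below. For some absolute $p>0$, this middle third has probability at least $p$, and $A\ge pR|u|$ on it. If $\iota$ is small, then $D=A-B\ge pR|u|/2$. Moreover, by \eqref{eq:xi} and \eqref{eq:low},
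\[
\xi_1\le(\iota_2+\sqrt{2\iota_2})(\xi_1+\xi_2)\le(\xi_1+\xi_2)/4 .
\]
Therefore
\[
\zeta=(h_-\xi_2-h_+\xi_1)D\ge\frac{\xi_1+\xi_2}4\,D\ge\frac p8\,R\sqrt{Q/\iota_2}.
\]
We fix $\iota$ small enough that \eqref{eq:kick} follows.

\smallskip
Now suppose that the direction lies in the chosen arc and that $JR^2\le1/2$. Since $J\ge4$, a low $\xi$ has
\[
|w'|^2\ge Q+|\zeta|\big(|\zeta|-2R\sqrt{2Q}\big)\ge(1+JR^2)Q .
\]
Any other $\xi$ has $|w'|^2\ge2(1-R^2)Q\ge(1+JR^2)Q$. So $Q/Q'\le1-\frac23JR^2$ on this event. Elsewhere we use \eqref{eq:crude}. By \eqref{eq:R},
\[
\E\frac Q{Q'}\le1+\frac2{d-4}-\frac23\,pJ\big(\E R^2-2J\,\E R^4\big)=1-\frac{10}{3d}+O(d^{-2}),
\]
with an absolute implied constant.
\end{proof}

\paragraph{\emph{Third term:}}
Let $h=\eta/2>1$. If $h>2$, set $\Pi=N$. If $h\le2$, set
\[
\Pi=\max\{P,P_1\},\qquad P_1=\frac12\Big(|s|^2-\Big(\frac\omega{\omega_0}\Big)^kY\Big),\qquad k=\begin{cases}3,&h\le3/2,\\1,&h>3/2,\end{cases}
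\]
where $\omega_0\le1/2$ is a small absolute constant chosen below. Thus, for $h\le2$, we have $\Pi=P$ when $\omega\ge\omega_0$ and $\Pi=P_1$ when $\omega\le\omega_0$. In all cases $P\le\Pi\le N$.

The reason for this definition is that $P$ has a positive first-order drift, but near $u=v$ this drift is weaker than the second-order effect of the fluctuations of $Y$. The factor $\omega^k$ damps those fluctuations, and it makes $d_0$ independent of $\eta$.

\begin{lemma}\label{lem:Pi}
There are absolute constants $\omega_0$ and $d_0\ge d_1$ such that, if $d\ge d_0$ and $h_+=h_-=h>1$, then every state with $\ell>0$ satisfies
\[
\E[\Pi/\Pi']\le1-c_2\min\{\omega,1\}^5,
\]
where $c_2>0$ depends only on $(d,\eta)$.
\end{lemma}

\begin{proof}
Suppose first that $h>2$. The increment $N'-N$ is $2h(h-1)D^2$ if both neurons are active, and $h(h-2)D^2$ otherwise. The odd part of $D$ as a function of $X$ is $\ip zX/2$, so $\E D^2\ge|z|^2/(4d)$. Since $D^2\le2N$ and $|z|^2/N\ge\min\{\omega,1\}^2$, the claim follows.

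From now on $h\in[1,2]$, and all constants in this proof are absolute.

\emph{Step 1: first-order drifts.} Let $G$ be the Gram matrix of $(u,v)$. For a differentiable function $F$ of $G$, put
\[
\mathcal LF=2\pi d\ \E\big[\nabla F(G)\cdot(G'-G)\big].
\]
The operator $\mathcal L$ obeys the product and chain rules. Let
\[
I_1=\gamma-\sin\gamma\cos\gamma\in[0,\pi],\qquad I_2=\sin\gamma-\gamma\cos\gamma .
\]
On the arc $\{A\ge0>B\}$ we can write $A=R|u|\sin\phi$ and $B=-R|v|\sin(\gamma-\phi)$ with $\phi\in[0,\gamma)$. Integrating,
\[
2\pi d\,\E[A^2;A\ge0>B]=|u|^2I_1,\qquad2\pi d\,\E[AB;A\ge0>B]=-|u||v|I_2 .
\]
By the symmetry $X\mapsto-X$, the event $\{A\ge0\}$ carries half the mean of any quadratic form in $X$. Hence
\begin{align*}
M_1&:=2\pi d\,\E[AB;A,B\ge0]=|u||v|(\pi\cos\gamma+I_2)\ge0,\\
M_2&:=2\pi d\,\E[(A-B)^2;A,B\ge0]\in[0,\pi|z|^2].
\end{align*}

From $|u'|^2-|u|^2=(-2hDA+h^2D^2)\ind{A\ge0}$ we obtain $\mathcal L|u|^2=-\lambda|u|^2+\Gamma$, where
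\[
\lambda=h(2\pi-hI_1),\qquad\Gamma=2hM_1+h^2M_2\ge0 .
\]
The same formula holds for $v$. Since $Y=N-2|u||v|$, the chain rule gives
\begin{equation}\label{eq:LY}
\mathcal LY=-\Big(\lambda+\frac\Gamma{|u||v|}\Big)Y .
\end{equation}

The sum $s$ changes only when exactly one neuron is active. If that neuron is $u$, then $|s'|^2-|s|^2=h((h-2)A^2-2AB)$. Adding the symmetric case,
\begin{equation}\label{eq:Ls}
\mathcal L|s|^2=h\big((h-2)NI_1+4|u||v|I_2\big)=2h|u||v|\,g-h(2-h)I_1Y,
\end{equation}
where $g=(h-1)I_1+(2I_2-I_1)$. The functions $I_1$ and $2I_2-I_1$ vanish at $\gamma=0$. Their derivatives are $2\sin^2\gamma$ and $2\sin\gamma\,(\gamma-\sin\gamma)$. Therefore
\begin{equation}\label{eq:g}
g\ge c\big((h-1)\gamma^3+\gamma^5\big)\ge c\gamma^{k+2}.
\end{equation}
Subtracting \eqref{eq:LY} from \eqref{eq:Ls} gives the key identity
\begin{equation}\label{eq:LP}
\mathcal LP=h|u||v|\,g+\Big(h(\pi-I_1)+\frac\Gamma{2|u||v|}\Big)Y .
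\end{equation}
Its right side is positive whenever $\ell>0$: either $\gamma>0$, or else $\gamma=0$ and $Y>0$.

\emph{Step 2: the region $\omega\ge\omega_0$.} Here $\Pi/\Pi'\le P/P'$. If $P\le\iota N$, apply Lemma~\ref{lem:deg}. Otherwise normalize $N=1$. The pairs $(G,h)$ with $P\ge\iota$, $\omega\ge\omega_0$ and $h\in[1,2]$ form a compact set. Neither this set nor $\mathcal LP$ depends on $d$, so $\mathcal LP\ge c$ on it. Also $|u|,|v|\ge c$ and $\fn{G'-G}\le CR^2$. Using Taylor's theorem when $R$ is below a small constant, and \eqref{eq:crude} otherwise,
\[
\frac P{P'}\le1-\frac{\nabla P\cdot(G'-G)}P+\frac{CR^4}{1-R^2}.
\]
By \eqref{eq:R}, $\E[P/P']\le1-c/d+C/d^2$. This suffices for large $d_0$, once $\omega_0$ is fixed in the next step.

\emph{Step 3: the region $\omega<\omega_0$.} Normalize $|s|=1$. Until $\omega_0$ is fixed, the constants below do not depend on it. We have $|u|,|v|\in[1/4,3/4]$ and
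\begin{equation}\label{eq:omega}
\omega^2=Y+2|u||v|(1-\cos\gamma).
\end{equation}
So $\gamma\le C\omega$ and $I_1,I_2\le C\omega^3$. Then \eqref{eq:LY} and \eqref{eq:Ls} give
\[
\mathcal LY\le-(4\pi h-C\omega)Y,\qquad\big|\mathcal L|s|^2\big|\le C\omega^3 .
\]
If only $u$ is active, then $|z'|^2-|z|^2=h((h-2)A^2+2AB)\le0$, and likewise for $v$. Together with \eqref{eq:pump}, this gives
\[
\mathcal L|z|^2\le4h(h-1)M_2\le4\pi h(h-1)|z|^2 .
\]
Since $k(h-1)\le3/2$, we get $\mathcal L\omega^k\le(3\pi h+C\omega)\omega^k$. So $\chi=\omega^kY$ satisfies $\mathcal L\chi\le-2\chi$ if $\omega_0$ is small. By \eqref{eq:Ls}, \eqref{eq:g} and \eqref{eq:omega}, again for small $\omega_0$,
\begin{equation}\label{eq:LP1}
2\mathcal LP_1\ge c\gamma^{k+2}-C\omega^3Y+2\omega_0^{-k}\omega^kY\ge c\gamma^{k+2}+\omega^kY\ge c\,\omega^{k+2}.
\end{equation}

It remains to bound the second-order terms. We always have $|D|\le R\omega$. On the event $\mathcal S$ that exactly one neuron is active, also $|A|,|B|\le R\omega$. Hence
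\[
\big||s'|^2-|s|^2\big|\le CR^2\omega^2\mathbf 1_{\mathcal S},\qquad\big||z'|^2-|z|^2\big|\le CR^2\omega^2,\qquad|\ip{s'}{z'}-\ip sz|\le CR^2\omega .
\]
Freeze $\omega$ at its current value, and use the coordinates $(p_1,p_2,p_3)=(|s|^2,|z|^2/\omega^2,\ip sz/\omega)$, which are linear in $G$. The current point has $p_1=p_2=1$ and $|p_3|\le1$, and a step moves it by at most $CR^2$. In these coordinates
\[
\frac\chi{\omega^{k+2}}=\frac{(p_2/p_1)^{k/2}\,p_3^2}{N+\sqrt{N^2-\omega^2p_3^2}},\qquad N=\frac{p_1+\omega^2p_2}2 .
\]
For small $\omega_0$, this function has bounded first and second derivatives in a fixed neighborhood of the current point. It is also bounded at every point reachable in one step. Therefore
\[
|\chi'-\chi|\le CR^2\omega^{k+2},\qquad|\chi'-\chi-\nabla\chi\cdot(G'-G)|\le CR^4\omega^{k+2}.
\]

Let $V=P_1'/P_1-1$. Since $P_1\in[1/4,1/2]$,
\[
|V|\le CR^2\big(\omega^2\mathbf 1_{\mathcal S}+\omega_0^{-k}\omega^{k+2}\big)\le C\omega_0^2 .
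\]
We now fix $\omega_0$ so that the preceding estimates hold and $|V|\le1/2$. The event $\mathcal S$ has probability $\gamma/\pi\le C\omega$ and is independent of $R$. As $k\le3$, this gives $\E V^2\le C\omega^{k+2}/d^2$. By \eqref{eq:LP1}, $\E V\ge(c/d-C/d^2)\omega^{k+2}$. Finally,
\[
\E\frac\Pi{\Pi'}\le\E\frac1{1+V}\le1-\E V+2\E V^2\le1-\Big(\frac cd-\frac C{d^2}\Big)\omega^{k+2},
\]
which proves the claim for large $d_0$.
\end{proof}

\paragraph{\emph{Combining the three terms:}}
First let $h_+=h_-$, and put $\Psi_1=\kappa_1/|z|^2+1/\Pi$. If $\omega>\omega_1$, then $|z|^2\ge cN\ge c\Pi$. By \eqref{eq:crude} and Lemma~\ref{lem:Pi}, a small $\kappa_1$ then gives $\E\Psi_1'\le(1-c)\Psi_1$. If $\omega\le\omega_1$, then $\Pi\ge(|s|^2-|z|^2)/2\ge|z|^2$, and Lemmas~\ref{lem:z} and~\ref{lem:Pi} give
\[
\E\Psi_1'\le\Psi_1-\frac{c_1\kappa_1}{|z|^2}\le\Big(1-\frac{c_1\kappa_1}{1+\kappa_1}\Big)\Psi_1 .
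\]
Now add the term $\kappa_2/H$. If $P\le\iota N$, it contracts by Lemma~\ref{lem:deg}. Otherwise $H\ge cN$ by compactness, so $\E[1/H']\le2/H\le C\Psi_1$. For small $\kappa_2$, we obtain $\E\Psi'\le(1-c)\Psi$ at every state with $\ell>0$.

Next let $h_+\ne h_-$, with $\alpha$ small enough that Lemma~\ref{lem:deg} applies. Keep the same $\Psi$ and normalize $N=1$. If $|z|$ is small, then $H$ and $P$ are bounded below, so Lemma~\ref{lem:z} and \eqref{eq:crude} give
\[
\E\Psi'\le(1-c_1)\Psi+C .
\]
If $H$ is small, then $P\le\min\{\iota,1/4\}$, which forces $|z|^2\ge1/2$ and $\omega\ge\omega_0$. Then $\Pi$ equals $P$ or $N$, so Lemma~\ref{lem:deg} and \eqref{eq:crude} give
\[
\E\Psi'\le(1-1/d)\Psi+C .
\]
Since $\Psi\to\infty$ as $\ell\to0$, there is $\ell_*>0$ such that $\E\Psi'\le(1-c)\Psi$ whenever $\ell<\ell_*$, uniformly in $h_\pm$.

On the compact set $\{N=1,\ell\ge\ell_*\}$, the ratio $\E\Psi'/\Psi$ is jointly continuous in $(u,v,h_+,h_-)$. Indeed, the update is continuous at any given state for almost every $X$, and the bound $\Psi'\le C/(1-R^2)$ gives uniform integrability. After decreasing $\alpha$, we therefore have $\E\Psi'\le\rho\Psi$ everywhere, for some $\rho<1$.

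By \eqref{eq:HP} and \eqref{eq:Psi}, $c\ell^{-2}\le\Psi\le C\ell^{-2}$. Iterating the drift inequality proves Proposition~\ref{prop:two}.\qed

\subsection{A bundled network stays bundled and diverges}

A single input that separates two neurons of the same sign can destroy a bundle. Until that happens, however, the spread is constant while $\ell$ grows exponentially. So the probabilities of such inputs are summable.

\begin{proof}[Proof of Lemma \ref{lem:persist}]
Let $\Sigma\ge1$ be as in the definition of a bundled state. Suppose that $W$ has spread at most $\Sigma$ and that $|A|,|B|>\Sigma$. Then each neuron has the same activation as its bundle. Hence $f(X;W)=D$, and \eqref{eq:sgd} gives
\begin{equation}\label{eq:forced}
u'=u+h_+(y-D)\ind{A\ge0}X,\qquad v'=v-h_-(y-D)\ind{B\ge0}X .
\end{equation}
Neurons of the same sign receive the same increment, so the spread is unchanged.

By Proposition~\ref{prop:two}, fix $n=n(d,\eta)$ such that the chain \eqref{eq:chain} satisfies $\E\ell_n^{-2}\le\ell_0^{-2}/8$. Divide time, from $4$ on, into blocks of $n$ steps. Consider a block that starts with spread at most $\Sigma$ and with $\ell(u,v)=Z\Sigma$. From this $(u,v)$, run a copy $(\tilde u_t,\tilde v_t)_{t\le n}$ of \eqref{eq:chain} on the same inputs, with time counted from the start of the block. Call the block \emph{good} if $Z$ exceeds a large constant and
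\begin{gather*}
\tilde\ell_t\ge\Sigma Z^{3/4}\quad\text{for }t\le n,\\
|y_t|\le\Sigma Z^{1/4}\quad\text{and}\quad\min\{|\ip{\tilde u_t}{X_t}|,|\ip{\tilde v_t}{X_t}|\}\ge\Sigma Z^{1/2}\quad\text{for }t<n .
\end{gather*}
By Markov's inequality and Proposition~\ref{prop:two}, the first two conditions fail with probability $O(Z^{-1/2})$. Given $\tilde\ell_t\ge\Sigma Z^{3/4}$, the third fails at time $t$ with probability at most $2\sqrt d\,Z^{-1/4}$. So for every $Z>0$, the block fails to be good with probability at most $CZ^{-1/4}$.

Let $\epsilon_t=|u_t-\tilde u_t|+|v_t-\tilde v_t|$, so that $\epsilon_0=0$. On a good block, as long as $\epsilon_t+\Sigma<\Sigma Z^{1/2}$, the network follows \eqref{eq:forced} with the same activations as the copy. In that case
\[
\epsilon_{t+1}\le(1+\eta)\epsilon_t+\eta|y_t| .
\]
Since $Z$ is large, induction gives $\epsilon_t\le(1+\eta)^n\Sigma Z^{1/4}$ throughout the block. So the spread is preserved and $\ell_t\ge\tilde\ell_t/2$.

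Let $Z_i$ be the value of $Z$ at the start of block $i\ge0$, and let $\mathcal G_i$ be the event that all earlier blocks are good. The choice of $n$ and the bound $\ell_n\ge\tilde\ell_n/2$ give
\[
\E[Z_i^{-2};\mathcal G_i]\le2^{-i}Z_0^{-2}.
\]
By the inequalities of Jensen and Markov,
\[
\Prob[\mathcal G_i\setminus\mathcal G_{i+1}]\le C2^{-i/8}Z_0^{-1/4},\qquad\Prob\big[\mathcal G_i,\ Z_i<2^{i/4}Z_0^{1/2}\big]\le2^{-i/2}Z_0^{-1}.
\]
If $Z_0\ge Z_*$ and $Z_*$ is large, these probabilities sum over $i$ to at most $1/2$. Outside these events, at every time in block $i$,
\[
|u-v|\ge\tfrac12\Sigma Z_i^{3/4}\ge\tfrac12Z_*^{3/8}\,2^{3i/16}.
\]

For every $W$, the odd part of $f(x;W)$ is $\ip{u-v}x/2$. Therefore
\[
\nm{\Delta_t}\ge\frac{|u-v|}{2\sqrt d}-\nm{f^*}.
\]
After enlarging $Z_*$, the lemma follows with $c=3\log2/(16n)$.
\end{proof}

\subsection{Four samples bundle the network}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
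Let $L=KB_0$. Sort the neurons into four classes by the pair $(a_j,\operatorname{sign}\ip{W_j(0)}{x_\circ})$. We define an idealized path $\bar W_j(t)=c_{j,t}Lx_\circ$, driven by inputs $\bar X_t$ and residuals $\bar r_t=b_tL\sqrt m/\eta$:
\[
\begin{array}{c|cccc|cc}
&\multicolumn{4}{c|}{c_{j,t}\text{ in the class}}&&\\
t&(+,+)&(+,-)&(-,+)&(-,-)&\bar X_t&b_t\\\hline
0&0&0&0&0&x_\circ&-2\\
1&-2&0&2&0&-x_\circ&2\\
2&-4&-2&2&2&-x_\circ&-3\\
3&-1&1&2&2&-x_\circ&-2\\
4&1&1&2&2&&
\end{array}
\]
Each row is obtained from the previous one by adding $a_jb_tL\bar X_t$ to the active neurons, as in \eqref{eq:sgd}. A neuron with $c_{j,t}=0$ has not yet moved, and its activation is taken to be that of $W_j(0)$. The corresponding labels $\bar y_t=f(\bar X_t;\bar W(t))+\bar r_t$ are determined by the initialization, and satisfy $|\bar y_t|\le6L\sqrt m$.

With probability at least $q(\varrho_0/K,6L\sqrt m)^4$, we have
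\[
|X_t-\bar X_t|\le\varrho_0/K\quad\text{and}\quad|y_t-\bar y_t|\le1\qquad\text{for }t=0,1,2,3 .
\]
On this event let $E_t=\max_j|W_j(t)-\bar W_j(t)|$, so that $E_0\le B_0$. We show by induction that the true activations are the idealized ones and that $E_t\le C_\eta B_0$, where $C_\eta\ge1$ does not depend on $K$.

Since $L\varrho_0/K\le B_0$, each pre-activation differs from its idealized value by at most $E_t+4B_0$. For large $K$ this is less than $L$, which settles the activations with $c_{j,t}\ne0$. If $c_{j,t}=0$, then $W_j(t)=W_j(0)$, and the activation is correct by the definition of $\varrho_0$. Moreover,
\[
|r_t-\bar r_t|\le1+\sqrt m\,(E_t+4B_0),\qquad E_{t+1}\le E_t+\frac\eta{\sqrt m}|r_t-\bar r_t|+3B_0 ,
\]
which completes the induction.

At time $4$ the spread is thus at most $\Sigma=2C_\eta B_0\sqrt m$. The vectors $u$ and $v$ are within $\Sigma/2$ of $m_+Lx_\circ/\sqrt m$ and $2m_-Lx_\circ/\sqrt m$, respectively. Since $m_\pm/m\in[2/5,3/5]$, we get $\ell(u,v)\ge L\sqrt m/5-\Sigma$. This is at least $Z\Sigma$ once $K\ge10C_\eta(Z+1)$.
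\end{proof}

\section{Conclusion}

On the sphere in high dimension, the critical step size for the expected error of one-pass SGD is $2$ for a finite two-layer ReLU network and $4$ for its kernel limit. Between these values, an error bound of the type proved in \cite{xz} requires exponential width under the moment assumptions made there. We have not computed $d_0$, and our proof does not cover small dimensions. We have also not optimized the exponent $8$ or the base $26$ in Theorem~\ref{thm:upper}. Whether divergence is almost sure on a single sphere remains open.

\appendix
\section{Proofs of the Upper Bounds}\label{app}

\subsection{Proof of Proposition \ref{prop:kernel}}

\begin{proof}
By \cite[Corollary 1]{xz}, $\mathsf\Phi$ acts on the $N_k$-dimensional space of spherical harmonics of degree $k$ as a scalar $\beta_k$, with $0\le\beta_k\le\beta_1=1/(4d)$. Its trace is $\sum_kN_k\beta_k=\Phi(x,x)=1/2$. By the addition theorem, the degree-$k$ component of $\Phi(\cdot,x)$ has squared norm $N_k\beta_k^2$ for every $x$.

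Let $\mathcal E_{k,t}$ be the expected squared norm of the degree-$k$ component of $\bar\Delta_t$, and let $\mathcal E_t=\sum_k\mathcal E_{k,t}$. Expanding the square gives
\begin{equation}\label{eq:rec}
\mathcal E_{k,t+1}=(1-2\eta\beta_k)\mathcal E_{k,t}+\eta^2N_k\beta_k^2(\mathcal E_t+\tau^2).
\end{equation}
For $\eta\le8$ we have $0\le1-2\eta\beta_k\le(1-\eta\beta_k)^2$. Unrolling \eqref{eq:rec},
\[
\mathcal E_t=F_t+\sum_{i<t}w_i\,(\mathcal E_{t-1-i}+\tau^2),\qquad w_i=\eta^2\sum_kN_k\beta_k^2(1-2\eta\beta_k)^i\ge0,
\]
where $0\le F_t\le\nm{(\mathsf I-\eta\mathsf\Phi)^t\Delta_0}^2\le\nm{\Delta_0}^2$ and $\sum_iw_i=\eta/4$.

If $\eta<4$, induction gives $\mathcal E_t+\tau^2\le4\sigma_0^2/(4-\eta)$. Substituting this back proves the stated bound. If $4\le\eta\le8$, Fatou's lemma gives $\liminf\mathcal E_t\ge\liminf\mathcal E_t+\tau^2$, so $\mathcal E_t\to\infty$. If $\eta>8$, summing \eqref{eq:rec} over $k$ and using $N_1=d$ gives
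\[
\mathcal E_{t+1}\ge\Big(1-\frac\eta{2d}+\frac{\eta^2}{16d}\Big)\mathcal E_t+\frac{\eta^2\tau^2}{16d},
\]
and again $\mathcal E_t\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We use the following form of the energy inequality of \cite{clw,hsk}.

\begin{lemma}\label{lem:lms}
In a Hilbert space, let $\theta_{t+1}=\theta_t+\eta r_t\phi_t$ with $r_t=y_t-\ip{\theta_t}{\phi_t}$. Here the $y_t$ are arbitrary numbers and the $\phi_t$ are arbitrary vectors with $\|\phi_t\|^2\le b$. Put $\lambda=2-\eta b$. If $\lambda\ge0$, then $\|\theta_{t+1}\|\le\|\theta_t\|+\eta\sqrt b\,|y_t|$. If $\lambda>0$, then
\[
\|\theta_T\|^2+\frac{\eta\lambda}2\sum_{t<T}r_t^2\le\|\theta_0\|^2+\frac{2\eta}\lambda\sum_{t<T}y_t^2 .
\]
\end{lemma}

\begin{proof}
The first claim holds because $I-\eta\,\phi_t\otimes\phi_t$ has norm at most one. For the second, sum the inequalities
\[
\|\theta_{t+1}\|^2-\|\theta_t\|^2\le2\eta r_ty_t-\eta\lambda r_t^2\le\frac{2\eta}\lambda y_t^2-\frac{\eta\lambda}2r_t^2 .\qedhere
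\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
By homogeneity, $f(x;W)=\ip W{\nabla_Wf(x;W)}$, and $\fn{\nabla_Wf}\le1$. So $\linf{f(\cdot\,;W)}\le\fn W$, and Lemma~\ref{lem:lms} applies to $\theta_t=W(t)$ with $b=1$. Both claims follow on taking expectations, since $\E_0r_t^2=\E_0\nm{\Delta_t}^2+\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Let $\delta_m=m^{-1/3}+C\sqrt{d/m}$, with $C$ absolute. We use the following result of \cite[Lemma 9 and Appendix B]{xz}. With probability at least $1-2\exp(-m^{1/3})$, the empirical averages
\[
\frac1m\sum_j\ind{|\ip{W_j(0)}x|\le b}\qquad\text{and}\qquad\frac1m\sum_j\ind{\ip{W_j(0)}x\ge0,\ \ip{W_j(0)}{x'}\ge0}
\]
are within $\delta_m$ of their means, simultaneously for all $x,x'\in\Sph$ and $b\ge0$. By Markov's inequality, this event holds together with $\sigma_0\le C$ and $\fn{W(0)}\le C\sqrt{md}$ with probability at least $1-\delta$. Fix such an initialization.

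Put $\tilde y_t=\Delta_0(X_t)+e_t$ and $M^2=\sum_{t<T}\tilde y_t^2$, so that $\E_0M^2=T\sigma_0^2$. Define
\[
g_t=\Delta_0-\Delta_t,\qquad\bar g_t=\Delta_0-\bar\Delta_t,\qquad\hat g_t=\eta\sum_{i<t}r_i\Phi(\cdot,X_i),\qquad U_t=\eta\sum_{i<t}|r_i| .
\]
Integrating the derivative of $\sigma$ along step $i$, we see that $g_{i+1}(x)-g_i(x)$ equals $\eta r_i$ times
\begin{equation}\label{eq:secant}
\frac{\ip x{X_i}}m\sum_j\ind{\ip{W_j(i)}{X_i}\ge0}\int_0^1\ind{\ip{(1-b)W_j(i)+bW_j(i+1)}x\ge0}\,db .
\end{equation}
Up to time $t$, each neuron moves by at most $U_t/\sqrt m$. So for $i<t$, the indicators in \eqref{eq:secant} can be evaluated at $W_j(0)$ unless $|\ip{W_j(0)}x|$ or $|\ip{W_j(0)}{X_i}|$ is at most $U_t/\sqrt m$. It follows that
\begin{equation}\label{eq:eps}
\epsilon_t:=\linf{g_t-\hat g_t}\le U_t\big(3\delta_m+2U_t/\sqrt m\big).
\end{equation}

Consider the reproducing kernel Hilbert space of $\Phi$, whose norm dominates $\linf\cdot$. In this space $\bar g_t$, $\hat g_t$ and $\hat g_t-\bar g_t$ all follow the recursion of Lemma~\ref{lem:lms}, started at zero, with $\phi_t=\Phi(\cdot,X_t)$ and $b=1/2$. Their labels are, respectively,
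\[
\tilde y_t,\qquad\tilde y_t-(g_t-\hat g_t)(X_t),\qquad-(g_t-\hat g_t)(X_t),
\]
and the residuals of $\hat g_t$ are the $r_t$.

Let $\mathcal B=\{M>c\sqrt m\,T^{-3/2}\}$ for a small $c$. The width condition ensures that $T\delta_m\le c$. Suppose that $\epsilon_i\le M/\sqrt T$ for all $i<t$, where $t\le T$. Then Lemma~\ref{lem:lms} gives $U_t\le C\sqrt TM$, and \eqref{eq:eps} gives
\[
\epsilon_t\le C\sqrt T\,M\big(\delta_m+M\sqrt{T/m}\big).
\]
Outside $\mathcal B$ the right side is at most $M/\sqrt T$, so by induction this estimate holds for all $t\le T$. Lemma~\ref{lem:lms} also gives $\linf{\hat g_t-\bar g_t}\le C\sqrt T\max_{i<t}\epsilon_i$. Hence
\[
\E_0\big[\nm{\Delta_t-\bar\Delta_t};\mathcal B^c\big]\le C\big(T^{3/2}\delta_m+T^{5/2}m^{-1/2}\big).
\]

It remains to treat $\mathcal B$, which has probability at most $CT^4/m$. Since $\linf{\bar g_t}\le CM$, the Cauchy--Schwarz inequality gives $\E_0[\linf{\bar g_t};\mathcal B]\le CT^{5/2}m^{-1/2}$. The two ranges of $\eta$ differ only in the bound on $g_t$. If $\eta\le2$, Lemma~\ref{lem:lms} gives $\linf{g_t}\le2\fn{W(0)}+2\sum_{i<T}|y_i|$, and so
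\[
\E_0[\linf{g_t};\mathcal B]\le CT^4\sqrt{d/m}.
\]
If $2<\eta<4$, then \eqref{eq:secant} gives $\linf{g_{t+1}}\le5\linf{g_t}+4M$. So $\linf{g_t}\le5^TM$ and
\[
\E_0[\linf{g_t};\mathcal B]\le C\,5^T\,T^{5/2}m^{-1/2}.
\]
In each case, the stated width makes the sum of these contributions at most $\varepsilon$.
\end{proof}

\end{document}
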